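\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\title{Distribution learning via neural differential equations with minimal energy regularization: exact network sizes on bounded and unbounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ordinary differential equations (ODEs) that carry one distribution to another are often trained with a penalty that straightens their trajectories. Marzouk, Ren and Zech proved that, for $C^s$ densities bounded away from zero on $[0,1]^d$, a ReLU$^2$ velocity field of bounded depth with $O(\eps^{-(d+1)/(s-1)})$ weights brings the sum of a divergence and the squared acceleration below $\eps^2$. We determine the exact order of the number of weights in their setting. It is $\eps^{-d/s}/\log(1/\eps)$ for the Kullback--Leibler objective and $\eps^{-d/(s+1)}/\log(1/\eps)$ for the Wasserstein objective. At this size the weights can be bounded by one, and the acceleration by any fixed power of $\eps$. We then remove the positivity and compactness assumptions. If the target density may vanish, the exact exponents are $2d/s$ and $2d/(s+2)$. For smooth densities on $\R^d$ with stretched exponential or lighter tails, the Kullback--Leibler order is the same as on the cube. All lower bounds allow arbitrary real weights; those for the Kullback--Leibler objective concern polynomially well-conditioned flows.
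\end{abstract}

\tableofcontents

\section{Introduction}

A common way to sample from a distribution, or to estimate its density, is to connect it to a simple reference distribution by an invertible map. Neural ODEs \citep{Chen} obtain such a map by solving
\begin{equation}\label{eq:ode}
\partial_tX_g(x,t)=g(X_g(x,t),t),\qquad X_g(x,0)=x,
\end{equation}
where the velocity field $g$ is a neural network. Many fields carry a given initial law $\pi$ to a given terminal law $\rho$ at time one. Those whose trajectories are straight and have constant speed are preferred, because one Euler step then solves \eqref{eq:ode} \citep{Finlay,Onken,Liu}.

\citet{MRZ} express this preference through the \emph{minimal energy regularization} $R(g)$, the mean squared acceleration of the trajectories. They study the objectives
\begin{equation}\label{eq:J}
J_{\KL}(g)=\KL(X_g(\cdot,1)_\sharp\pi,\rho)+R(g),\qquad
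J_{\rm W}(g)=W_2(X_g(\cdot,1)_\sharp\pi,\rho)^2+R(g).
\end{equation}
Their main results, Theorems 6.4 and 6.6, concern densities on $[0,1]^d$ that are bounded below and of class $C^s$ for an integer $s\ge2$. They state that either objective can be made $O(\eps^2)$ by a ReLU$^2$ network of bounded depth with $O(\eps^{-(d+1)/(s-1)})$ nonzero weights, each of modulus $O(\eps^{-1/(s-1)})$.

Three questions remain. First, this exponent is the cost of approximating a generic function of $d+1$ variables together with its gradient, although the data are functions of $d$ variables. Are the extra dimension and the lost derivative the price of straightness? Second, how many weights are necessary? Third, the argument needs a bounded Lipschitz constant for the velocity field, which is not available when the densities approach zero. For this reason \citet[Section 7]{MRZ} leave unbounded domains open. This paper answers the three questions.

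\subsection{Contributions}

The main results are Theorems \ref{thm:upper} and \ref{thm:lower}.
\begin{itemize}
\item \textit{Exact network sizes.} In the setting of \citet{MRZ}, the number of weights needed is of exact order $\eps^{-d/s}/\log(1/\eps)$ for $J_{\KL}$ and $\eps^{-d/(s+1)}/\log(1/\eps)$ for $J_{\rm W}$. For $d=s=2$, the exponent drops from $3$ to $1$ and $2/3$, respectively. The first result holds for every real $s>0$ and the second for every real $s\ge1$.
\item \textit{Straightness at no extra cost.} The same order suffices for $R(g)\le\eps^A$, for any fixed $A$, with all weights in $[-1,1]$.
\item \textit{Vanishing densities.} Without a lower bound on the target density, the exact orders are $\eps^{-2d/s}/\log(1/\eps)$ for $J_{\KL}$ and $\eps^{-2d/(s+2)}/\log(1/\eps)$ for $J_{\rm W}$ with uniform initial law.
\item \textit{Unbounded domains.} The order $\eps^{-d/s}/\log(1/\eps)$ for $J_{\KL}$ remains exact for a class of densities on $\R^d$ that contains Gaussians and their finite mixtures.
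\item \textit{Polynomial stability.} Errors in a triangular straight-line field are amplified only polynomially in the bounds on the densities, whereas a direct use of Gr\"onwall's inequality gives an exponential factor.
\end{itemize}
Our networks do not store the velocity field. They store compressed versions of the two densities, and they compute the straight-line field between these by solving $d$ scalar monotone equations. Solving the equations to any polynomial precision costs much less than the storage.

\subsection{Related work}

The straight-line field of the Knothe--Rosenblatt (KR) map, its polynomial regularity bounds and the objectives \eqref{eq:J} are taken from \citet{MRZ}. The boundary-preserving ansatz is due to \citet{MRWZ}, whose statistical rates also lose one dimension and one derivative; the survey of \citet{Survey} still records this loss. We know of no earlier improvement of the bounds for \eqref{eq:J}, and of no lower bound.

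Without the penalty, the closest result is that of \citet{GaoJiao}. For $d\ge3$, $s\ge1$ and targets bounded below on the cube, their flow matching networks reach $W_2$ error $\eps$ with $\eps^{-d/(s+1)}$ weights, up to logarithmic factors. That exponent was therefore known to be attainable for the Wasserstein term alone. Their flows start from a Gaussian, and neither the acceleration nor the KL error is controlled. Like \citet{Oko} for diffusion models, they replace the density by a piecewise polynomial before building the field, and we share that idea. The control constructions of \citet{AGR} and \citet{GR} count switches of a single neuron and do not produce straight trajectories. \citet{NWB} showed that Wasserstein rates change when densities may vanish. Time-integrated Lipschitz constants of logarithmic size were used for flow matching by \citet{Benton}.

Several of our tools are classical. Coding a smooth function by increments of rounded Taylor polynomials goes back to \citet{KT}. Gaining a logarithm from a dictionary of local patterns is due, for networks, to \citet{Yarotsky}; see also \citet{SYZ}. Splitting a fine grid into residue classes appears in \citet{YZ}, and exact ReLU$^2$ representations of splines with weights in $[-1,1]$ appear in \citet{BNPS}. Our rounding of partial sums is a multiscale form of sigma-delta quantization, analysed by a dyadic transport estimate in the spirit of \citet{DSS}. The lower bounds count sign patterns as in \citet{BMM}.

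\section{Preliminaries}

\subsection{Notation and definitions}

\noindent{\bf Flows.} Let $\Omega=[0,1]^d$ and $x_{[l]}=(x_1,\dots,x_l)$. We identify a measure with its density. The spatial Jacobian of $g$ is $\nabla g$. The acceleration field and the regularizer are
\[
a_g=\partial_tg+(\nabla g)g,\qquad R(g)=\int\!\!\int_0^1|a_g(X_g(x,t),t)|^2\,dt\,\pi(dx).
\]
\citet{MRZ} use both $\pi(dx)$ and $dx$ as the outer measure. On the cube our results hold for either choice. We set $J(g)=\infty$ if the flow does not exist on the support of $\pi$ up to time one.

\medskip\noindent{\bf Function spaces.} For $s>0$ let $k=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the largest of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-H\"older seminorms of those of order $k$. For integer $s$ and $s$ times continuously differentiable $u$ on a box, it is equivalent to the usual norm.

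\medskip\noindent{\bf Networks.} Let $\sigma(x)=\max\{0,x\}^2$. The class $\Phi(L,S,B)$ consists of the maps $A_{L'}\circ\sigma\circ\dots\circ\sigma\circ A_1$ with $L'\le L$, where the affine maps $A_l$ have at most $S$ nonzero weights and biases in total, each of modulus at most $B$. Hidden layers can always be taken of width at most $S$. The field $\chi\otimes\tilde g$ has components $x_l(1-x_l)\tilde g_l(x,t)$.

\medskip\noindent{\bf Constants.} Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d$, $s$, the class bound $\Lambda$ below, and any exponent declared fixed. The resolution $n$ is a power of two above a threshold with the same dependence. Depths, and exponents written $n^{O(1)}$, do not depend on $\Lambda$.

\subsection{Problem setup}

\begin{definition}[density classes]
Fix $d\ge1$, $s>0$ and $\Lambda>1$. Let $\cP$ be the set of probability densities $\mu$ on $\Omega$ with $\|\mu\|_{C^s}\le\Lambda$, and let $\cP_+=\{\mu\in\cP:\mu\ge1/\Lambda\}$. Let $\cE$ be the set of probability densities $e^{-V}$ on $\R^d$ with
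\[
V(x)\ge|x|^{1/\Lambda}-\Lambda,\qquad \|V\|_{C^s([-r,r]^d)}\le\Lambda r^\Lambda\quad\text{for all }r\ge1.
\]
\end{definition}

We consider five cases, each with a domain $D$, an objective $J$ and an exponent $\alpha$.
\begin{center}
\begin{tabular}{cclcc}
\hline
case & $D$ & admissible pairs & $J$ & $\alpha$\\
\hline
(i) & $\Omega$ & $\pi,\rho\in\cP_+$ & $J_{\KL}$ & $d/s$\\
(ii) & $\Omega$ & $\pi,\rho\in\cP_+$, with $s\ge1$ & $J_{\rm W}$ & $d/(s+1)$\\
(iii) & $\Omega$ & $\pi\in\cP$, $\rho\in\cP_+$ & $J_{\KL}$ & $2d/s$\\
(iv) & $\Omega$ & $\pi$ uniform, $\rho\in\cP$ & $J_{\rm W}$ & $2d/(s+2)$\\
(v) & $\R^d$ & $\pi,\rho\in\cE$ & $J_{\KL}$ & $d/s$\\
\hline
\end{tabular}
\end{center}
Cases (i) and (ii) contain the setting of \citet{MRZ}. In case (iii) the target is mapped to the reference, as in likelihood training. In case (iv) the reference is mapped to the target, as in sampling.

\begin{definition}[stable fields]
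A field $g$ is \emph{$K$-stable} if $\|g\|_{C^1(D\times[0,1])}\le K$ and every $X_g(\cdot,t)$ is a diffeomorphism of $D$ with $K$-Lipschitz inverse.
\end{definition}

For $J_{\KL}$, \citet{MRZ} use fields $g=\chi\otimes\tilde g$ with $\|g\|_{W^{2,\infty}}\le r$ for a constant $r$. By Gr\"onwall's inequality these are $Ce^{Cr}$-stable.

\subsection{Circuits}

A \emph{circuit} is an acyclic arrangement of gates. Each gate computes an affine combination of earlier values, the product of two earlier values, or $\sigma$ of an earlier value. The \emph{size} is the number of gates and wires. All our circuits have depth $O(1)$ and coefficients of modulus at most $n^{O(1)}$. A circuit defines a function on all real inputs, but we mostly evaluate it on \emph{words}. These are elements of $Q^{-1}\Z$ of modulus at most $n^{O(1)}$, where the integer $Q\le n^{O(1)}$ is fixed when the circuit is built and may vary from gate to gate. The next two lemmas are proved in Appendix \ref{app}.

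\begin{lemma}\label{lem:circuit}
\begin{enumerate}
\item[(a)] The function computed by a circuit of size $S$ belongs to $\Phi(O(1),O(S+n^{1/8}),1)$.
\item[(b)] Two words can be compared exactly with size $O(1)$. A row of a table with $N$ entries in total can be read, given its number, with size $O(N)$. The entries may be constants or earlier values.
\item[(c)] Suppose a circuit of size $S$ evaluates a predicate on an interval of $n^{O(1)}$ integers, possibly depending on other inputs, and that the predicate holds exactly on a nonempty initial part of the interval. Then the last integer where it holds can be found with size $O(n^{1/8}S)$. In particular, a quotient of words can be rounded down to a multiple of $1/Q$ with size $O(n^{1/8})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:grid}
Let $\phi\in C^3([0,1]^{d+1})$ have norm at most $n^{O(1)}$. Suppose that for each fixed integer $A$, a circuit of size $O(S)$ computes $\phi$ within $n^{-A}$ on $(0,1)^{d+1}\cap n^{-A}\Z^{d+1}$. Then for each fixed $A$, a circuit of size $O(S+n^{1/8})$ computes a function $\tilde\phi\in C^2([0,1]^{d+1})$ with $\|\tilde\phi-\phi\|_{C^2}\le n^{-A}$.
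\end{lemma}

\section{Compression of the densities}

Divide $\Omega$ into $n^d$ \emph{cells} of side $1/n$. Group them into \emph{segments} of $w$ consecutive cells in the direction $e_d$. If $d\ge2$ we take $w=n$. If $d=1$, then $w$ may be any power of two in $[n^{1/3},n^{1/2}]$.

\begin{definition}
A function $u\in C^4(\Omega)$ is a \emph{spline of cost $N$} at resolution $n$ if it is a polynomial of degree $O(1)$ on each cell, all coefficients are words with a common denominator, and a circuit of size $N$ maps the number of a segment to the coefficients on all cells of that segment.
\end{definition}

Let $\psi(y)=630\int_{\min\{|y|,1\}}^1\xi^4(1-\xi)^4\,d\xi$. This $C^4$ function is positive on $(-1,1)$ and zero elsewhere. It is a polynomial with integer coefficients on $[-1,0]$ and on $[0,1]$, and its integer translates sum to one. For $i\in\{0,\dots,n\}^d$ put $\psi_i(x)=\prod_l\psi(nx_l-i_l)$, and let $\Omega_i$ be its support in $\Omega$. Put $\tau=2^{-\lceil s\log_2n\rceil}\asymp n^{-s}$.

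\subsection{H\"older functions}

\begin{lemma}\label{lem:shape}
If $\|v\|_{C^s(\Omega)}=O(1)$, there is a spline $u$ of cost $O(n^d/\log n)$, with dyadic rational coefficients, such that $\tau\le u-v\le C\tau$.
\end{lemma}

\begin{proof}
Write the Taylor polynomial of degree $k$ of $v/\tau$ at $i/n$ in the variable $nx-i$. Round its coefficients to integers and add a large integer constant. This gives a polynomial $P_i$ with
\begin{equation}\label{eq:P}
1\le P_i-v/\tau\le C\quad\text{on }\Omega_i.
\end{equation}
Then $u=\tau\sum_i\psi_iP_i$ satisfies the stated inequalities.

To bound the cost, let $b\asymp\log n$ be a power of two. Cut each line of indices in direction $e_d$ into \emph{blocks} of $b$ consecutive indices, followed by a final block with the single index $i_d=n$. The polynomial $P_{i+e_d}-P_i$ has integer coefficients in $nx-i$, and by \eqref{eq:P} it is bounded by $C$ on a cell of $\Omega_i$. There are thus at most $C$ possibilities for it.

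For a block with first index $i$, call the list of differences $P_{i+le_d}-P_i$, written in $nx-i$, its \emph{pattern}. There are at most $C^b$ patterns. We choose $b/\log n$ so small that $C^b\le n^{1/8}$, and store all patterns in a dictionary. A block is then described by a \emph{label} of $O(1)$ words: the index $i$, the coefficients of $P_i$, and the number of the pattern. By Lemma \ref{lem:circuit}(b), its polynomials are recovered from the label with size $O(bn^{1/8})$.

Each segment involves $2^{d-1}(w/b+1)$ blocks, always in the same relative positions. Store their labels in one row of a table. The table has $O(n^d/b)$ entries. Reading a row, decoding its labels and forming the cell polynomials takes size $O(n^d/b+wn^{1/8})=O(n^d/\log n)$.
\end{proof}

\subsection{Densities on the cube}

Wasserstein estimates also require local masses to be accurate. We correct the masses without losing positivity or increasing the order of the cost.

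\begin{proposition}\label{prop:cube}
For $\mu\in\cP$ there is a probability density $\mu_n$, proportional to a spline of cost $O(n^d/\log n)$, such that:
\begin{enumerate}
\item[(a)] $\mu_n\ge cn^{-s-2}$, $\|\mu_n-\mu\|_\infty\le Cn^{-s}$, and $\|\mu_n\|_{C^j}\le C$ for integers $j\le\min\{s,2\}$;
\item[(b)] $W_2(\mu,\mu_n)\le Cn^{-1-s/2}$;
\item[(c)] $W_\infty(\mu,\mu_n)\le Cn^{-1-s}$ if $\mu\in\cP_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the $P_i$ from \eqref{eq:P} with $v=\mu$, and set
\[
m_i=\frac{n^d}{\tau}\int_\Omega\psi_i\mu,\qquad M_i=n^d\int_\Omega\psi_iP_i,\qquad \beta_i=\frac{n^d\psi_iP_i}{M_i}.
\]
Then $m_i\ge0$ and $0<M_i-m_i\le C$. Since $P_i>0$ on $\Omega_i$, equivalence of norms on polynomials gives $P_i\le CM_i$ there. Hence $\beta_i$ is a probability density bounded by $Cn^d$, and
\begin{equation}\label{eq:local}
|\tau yP_i/M_i-\mu|\le C\tau\ \text{ on }\Omega_i\qquad\text{whenever }|y-m_i|\le1.
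\end{equation}
For a family $y=(y_i)$ write $\mu[y]=\tau n^{-d}\sum_iy_i\beta_i$.

{\bf Step 1.} We round the masses. Number the indices of a block by $l=1,\dots,b'$, where $b'\in\{1,b\}$. Let
\[
\Sigma_l=\sum_{j\le l}m_j,\qquad E_l=\sum_{j\le l}(M_j-m_j),
\]
and let $2^{\nu(l)}$ be the largest power of two dividing $l$. For $1\le l<b'$, round $E_l$ up to a multiple $\bar E_l$ of $4^{-\nu(l)}$. Round $E_{b'}$ up to a multiple $\bar E_{b'}$ of $n^{-2}$, and put $\bar E_0=0$. Define
\[
\tilde\Sigma_l=\max_{0\le j\le l}(M_1+\dots+M_j-\bar E_j),\qquad \tilde m_l=\tilde\Sigma_l-\tilde\Sigma_{l-1}\ge0,\qquad r_l=\Sigma_l-\tilde\Sigma_l.
\]
The $j$th term in the maximum is $\Sigma_j-(\bar E_j-E_j)\le\Sigma_l$. Therefore
\begin{equation}\label{eq:r}
0\le r_l\le4^{-\nu(l)}\quad(1\le l<b'),\qquad 0\le r_{b'}\le n^{-2}.
\end{equation}
Let $m'$ agree with $\tilde m$, except that $m'_{b'}=\tilde m_{b'}+r_{b'}$. Then $m'$ and $m$ have the same sum over each block. Both $\tilde m_i$ and $m_i'$ are within $1$ of $m_i$.

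Round the coefficients of $\tilde m_iP_i/M_i$, in the variable $nx-i$, down to multiples of $n^{-2}$, and add a fixed integer multiple of $n^{-2}$. This gives $\tilde P_i$ with $n^{-2}\le\tilde P_i-\tilde m_iP_i/M_i\le Cn^{-2}$ on $\Omega_i$. Let $u=\tau\sum_i\psi_i\tilde P_i$ and $\mu_n=u/\int u$. The function $u$ is within $C\tau n^{-2}$ of $\mu[m']$, which is a probability density and is bounded by \eqref{eq:local}. Thus
\begin{equation}\label{eq:last}
\|\mu_n-\mu[m']\|_\infty\le C\tau n^{-2}.
\end{equation}

{\bf Step 2.} We bound the cost and prove (a). Given $\bar E_{l-1}$, there are at most $C4^{\nu(l)}$ possible values of $\bar E_l$ for $l<b'$. Since $\sum_{l<b}\nu(l)\le b$, the list $(\bar E_l)_{l<b'}$ takes at most $C^b$ values. Append it to the pattern of the block, choosing $b/\log n$ small enough that there are still at most $n^{1/8}$ patterns. Append $\bar E_{b'}$ to the label.

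Each $M_i$ is a word computed from $i$ and $P_i$ with size $O(1)$. The maxima in a block take size $O(b^3)$ by pairwise comparisons, and each rounded quotient takes size $O(n^{1/8})$. A block is therefore still decoded with size $O(bn^{1/8})$, and $u$ has cost $O(n^d/\log n)$ as in Lemma \ref{lem:shape}.

The first two claims in (a) follow from $u\ge\tau n^{-2}$, \eqref{eq:local} and \eqref{eq:last}. For the third, fix $x$ and let $P$ be the Taylor polynomial of $\mu$ at $x$. Then $u=P+\sum_i\psi_i(\tau\tilde P_i-P)$. If $x\in\Omega_i$, the polynomial $\tau\tilde P_i-P$ is $O(\tau)$ on $\Omega_i$. So the derivatives of order $j$ of the sum at $x$ are $O(\tau n^j)=O(1)$.

{\bf Step 3.} We prove (b). Two measures of equal mass on a set of diameter $h$ can be coupled at quadratic cost at most $h^2$ times their $L^1$ distance. Apply this to $\psi_i\mu$ and $\tau n^{-d}m_i\beta_i$, use \eqref{eq:local}, and sum over $i$. This gives $W_2(\mu,\mu[m])^2\le C\tau n^{-2}$. By \eqref{eq:last}, also $W_2(\mu[m'],\mu_n)^2\le C\tau n^{-2}$.

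In each block let $(\gamma_{ll'})$ be the monotone coupling of $m$ and $m'$. The mass crossing between $l$ and $l+1$ is $r_l$. Mass that travels at least $2^j$ positions makes such a crossing at some $l$ divisible by $2^j$. By \eqref{eq:r},
\[
\sum_{l,l'}\gamma_{ll'}|l-l'|^2\le\sum_{j\ge0}4^{j+1}\cdot b2^{-j}\cdot4^{-j}=8b.
\]
For $l\ne l'$, move the mass $\tau n^{-d}\gamma_{ll'}$ from $\beta_l$ to $\beta_{l'}$. It travels at most $C|l-l'|/n$. Summing over the $O(n^d/b)$ blocks gives $W_2(\mu[m],\mu[m'])^2\le C\tau n^{-2}$, and (b) follows.

{\bf Step 4.} We prove (c). Summation by parts gives
\[
\mu-\mu[m']=\sum_i(\psi_i\mu-\tau n^{-d}m_i\beta_i)+\tau n^{-d}\sum_{\rm blocks}\ \sum_{1\le l<b'}r_l(\beta_l-\beta_{l+1}).
\]
Each term has mean zero, is $O(\tau)$, and is supported in a box with sides of order $1/n$. These boxes have bounded overlap. Apply the $L^1$ Poincar\'e inequality on each box, and on $\Omega$ for the remainder \eqref{eq:last}. For smooth $\varphi$ we obtain
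\[
\Big|\int_\Omega\varphi\,(\mu_n-\mu)\Big|\le C\tau n^{-1}\|\nabla\varphi\|_{L^1(\Omega)}.
\]
By the Hahn--Banach theorem, the integral equals $\int_\Omega Y\cdot\nabla\varphi$ for a field $Y$ with $\|Y\|_\infty\le C\tau/n$. Thus $\mu^t=(1-t)\mu+t\mu_n$, extended by zero, solves the continuity equation with velocity $v_t=Y/\mu^t$. Since $\mu^t\ge c$ on $\Omega$, we have $|v_t|\le C\tau/n$. Any such solution satisfies $W_r(\mu^0,\mu^1)\le\int_0^1\|v_t\|_{L^r(\mu^t)}dt$ for $1<r<\infty$ \citep[Theorem 8.3.1]{AGS}. Letting $r\to\infty$ proves (c).
\end{proof}

\subsection{Densities on $\R^d$}\label{sec:Rd}

Let $m$ be a large power of two, let $\lambda$ be the least power of two above $(\log m)^{2\Lambda}$, and put $n=2\lambda m$. We identify $\Omega^\lambda=[-\lambda,\lambda]^d$ with $\Omega$ by a dilation and a translation, so its cells have side $1/m$. Write $\langle x\rangle=2+|x|$. Every $\mu\in\cE$ satisfies
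\begin{equation}\label{eq:tail}
\int_{\R^d\setminus\Omega^\lambda}\langle x\rangle^\Lambda\mu(x)\,dx\le Ce^{-(\log m)^2/2}.
\end{equation}
Let $\bar\mu$ denote the normalized restriction of $\mu$ to $\Omega^\lambda$.

\begin{proposition}\label{prop:Rd}
For $\mu\in\cE$ there is a probability density $\mu_n$ on $\Omega^\lambda$, proportional to a spline of resolution $n$ and cost $O(m^d/\log m)$, such that $\mu_n\ge\max\{\bar\mu/2,n^{-O(1)}\}$ and
\[
\int\frac{(\bar\mu-\mu_n)^2}{\mu_n}+\int\mu_n\log^2\frac{\mu_n}{\bar\mu}\le Cm^{-2s}.
\]
\end{proposition}

\begin{proof}
Let $v=\sqrt\mu=e^{-V/2}$, and let $Q_z=z+[-1,1]^d$ for $z\in\Z^d\cap\Omega^\lambda$. By the chain rule, $\|v\|_{C^s(Q_z)}\le C\langle z\rangle^C\sup_{Q_z}v$, which decays faster than any power of $\langle z\rangle$. Choose integer powers of two $m_z\asymp m\langle z\rangle^{-2}$, with $m_z\le m$, and $h_z\asymp\langle z\rangle^{-2s-\Lambda-d}$. Apply Lemma \ref{lem:shape} to $v/h_z$ on $Q_z$ at resolution $m_z$, and multiply by $h_z$. This gives a spline $u_z$ with $u_z-v\asymp m^{-s}\langle z\rangle^{-\Lambda-d}$. Hence
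\[
u(x)=\sum_zu_z(x)\prod_l\psi(x_l-z_l)\quad\text{satisfies}\quad u-v\asymp m^{-s}\langle x\rangle^{-\Lambda-d}\ \text{ on }\Omega^\lambda.
\]

Set $\mu_n=u^2/\int u^2$. Since $\int u^2=1+O(m^{-s})$, the lower bounds on $\mu_n$ hold, and $\log(\mu_n/\bar\mu)=2\log(u/v)+O(m^{-s})$. Where $u\le2v$, we have $u\log(u/v)\le2(u-v)$. Elsewhere $u\le2(u-v)$ and $\log(u/v)\le C\langle x\rangle^\Lambda$. In both cases $0\le u\log(u/v)\le Cm^{-s}\langle x\rangle^{-d}$, which bounds the second integral. The first is at most four times the second, because $|1-e^{-y}|\le2|y|$ for $y\ge-\log2$.

It remains to bound the cost. The grid of side $1/m$ refines the grid of each $u_z$, so $u^2$ is polynomial on each cell, with dyadic coefficients that are words. If $d\ge2$, a segment of $\Omega^\lambda$ runs through at most one segment of $u_z$, and the correspondence between their cells is the same for all such segments. If $d=1$, use $w\asymp n^{1/3}$ for $u^2$ and $w\asymp m_z^{1/2}$ for $u_z$. A segment then meets at most two segments of $u_z$, and selecting the right polynomials for all its cells takes size $O(n^{5/6})$. In either case we read $O(1)$ segments of every $u_z$ and combine them. Since $\lambda$ is polylogarithmic in $m$ and $\sum_z\langle z\rangle^{-2d}<\infty$, the total size is
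\[
O\Big(\sum_z\Big(\frac{m_z^d}{\log m_z}+n^{d-1/6}\Big)\Big)=O\Big(\frac{m^d}{\log m}\Big).\qedhere
\]
\end{proof}

\section{Regularity and evaluation of the velocity field}

\subsection{Triangular transports}

Let $p,q\in C^j(\Omega)$ be probability densities, where $1\le j\le4$, and let $K\ge2$ satisfy
\begin{equation}\label{eq:K}
\|p\|_{C^j},\ \|q\|_{C^j}\le K,\qquad p,q\ge1/K.
\end{equation}
With $\hat p_l(x_{[l]})=\int p\,dx_{l+1}\cdots dx_d$, define $F:\Omega\to\Omega$ by
\begin{equation}\label{eq:F}
F_l(x)=\frac{\int_0^{x_l}\hat p_l(x_{[l-1]},\xi)\,d\xi}{\hat p_{l-1}(x_{[l-1]})}.
\end{equation}
Define $G$ from $q$ in the same way. The KR map $T=G^{-1}\circ F$ pushes $p$ to $q$. Let $T_t=(1-t)\,\mathrm{id}+tT$. Its $l$th component depends only on $x_{[l]}$ and is an increasing bijection of $[0,1]$ in $x_l$. So $T_t$ is a bijection of $\Omega$, and
\[
f(T_t(x),t)=T(x)-x
\]
defines the \emph{straight-line field} $f$ on $\Omega\times[0,1]$. Its flow is $T_t$, so $a_f=0$. Moreover $f_l(y,t)=0$ for $y_l\in\{0,1\}$. The following is a short version of the estimates in \citet[Section 4.2]{MRZ}.

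\begin{lemma}\label{lem:reg}
Under \eqref{eq:K}, the $C^j$ norms of $F$, $G$, $T$ and $f$ are at most $K^{c_0}$, where $c_0$ depends only on $d$. The diagonal entries of $\nabla F$ and $\nabla G$ lie in $[K^{-2},K^2]$, and those of $\nabla T$ lie in $[K^{-4},K^4]$.
\end{lemma}

\begin{proof}
The marginals satisfy \eqref{eq:K}, so the claims on $F$ and $G$ follow from \eqref{eq:F}. Triangularity gives the diagonal of $\nabla T$. Thus $G$ and $(x,t)\mapsto(T_t(x),t)$ have Jacobian determinants at least $K^{-4d}$. The derivatives of an inverse map are polynomials in the derivatives of the map and the reciprocal of this determinant. The chain rule now bounds first $T$ and then $f$.
\end{proof}

\subsection{Computing the field from the densities}

\begin{theorem}\label{thm:real}
Let $p,q\ge n^{-O(1)}$ be probability densities proportional to splines of cost $N$, and let $f$ be their straight-line field. For each fixed $A$ there is $g=\chi\otimes\tilde g$ with
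\[
g,\tilde g\in\Phi\big(O(1),O(N+n^{d-1/3}),1\big),\qquad\|g-f\|_{C^2(\Omega\times[0,1])}\le n^{-A}.
\]
\end{theorem}

\begin{proof}
The integrals of the two splines are nonzero words, so \eqref{eq:K} holds with $j=4$ and $K=n^{O(1)}$. The normalizing constants cancel in \eqref{eq:F}, so we may evaluate $F$ and $G$ from the splines themselves. We first compute $u^*=f(y,t)$ when the coordinates of $(y,t)$ are words.

{\bf Step 1.} We reduce to scalar searches. The trajectory through $(y,t)$ has endpoints $x^*=y-tu^*$ and $z^*=y+(1-t)u^*$, and $G(z^*)=F(x^*)$. Let $I,I'\subset\Omega$ be boxes containing $x^*$ and $z^*$, respectively. For $d\ge2$ take $I=I'=\Omega$; for $d=1$ they are chosen in Step 3. With $\kappa_I$ the projection onto $I$, put $F^I(x)=F(\kappa_Ix)+x-\kappa_Ix$, define $G^{I'}$ likewise, and let
\[
H(u)=G^{I'}(y+(1-t)u)-F^I(y-tu),\qquad u\in\R^d.
\]
Then $H(u^*)=0$. The component $H_l$ depends only on $u_{[l]}$, is $n^{O(1)}$-Lipschitz, and increases in $u_l$ with slope at least $K^{-2}$.

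For $l=1,\dots,d$ in turn, let $u_l$ be the largest element of $Q^{-1}\Z\cap[-2,2]$ with $H_l(u_{[l]})\le0$. The zero of $H_l(u_{[l-1]},\cdot)$ lies within $n^{O(1)}|u_{[l-1]}-u^*_{[l-1]}|$ of $u_l^*\in[-1,1]$. By induction, if $Q$ is a large fixed power of $n$, then $u$ is well defined and $|u-u^*|\le n^{O(1)}/Q$, with an exponent independent of $Q$. By Lemma \ref{lem:circuit}(c), each $u_l$ is found with $O(n^{1/8})$ evaluations of the sign of $H_l$.

{\bf Step 2.} We treat the first $d-1$ components. The numerators in \eqref{eq:F} for $l<d$, and all the denominators, are piecewise polynomials on at most $n^{d-1}$ cells. Their coefficients are words, which we tabulate. One evaluation locates a cell and reads a table, so it has size $O(n^{1/8}+n^{d-1})$. After clearing denominators, the sign of $H_l$ is an exact comparison of words. The searches for $l<d$ therefore have size $O(n^{1/4}+n^{d-7/8})$.

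{\bf Step 3.} We treat the last component, reading the large tables only $O(1)$ times. Suppose $d\ge2$. Once $u_{[d-1]}$ is known, all points at which the search evaluates $F_d$ lie on one line parallel to $e_d$, and hence in one segment. Read that segment once, with size $N$. The numerator of $F_d$ is a sum of $w$ integrals of known polynomials, each with upper limit $x_d$ clipped to its cell. So one evaluation of it has size $O(w)$. The same holds for $G_d$, and the search has size $O(N+n^{d-7/8})$.

Suppose $d=1$, and let $m=n/w\le n^{2/3}$. For $r=1,\dots,m$, store a word $\tilde T_r$ with $|\tilde T_r-T(r/m)|<K^{-4}/m$. Count the number $r^*$ of indices with $(1-t)r/m+t\tilde T_r\le y$. Since $T_t'\ge K^{-4}$ and $T_t(x^*)=y$, this inequality holds for $r\le mx^*-1$ and fails for $r\ge mx^*+1$. Thus $x^*$ lies in
\[
I=[(r^*-2)/m,(r^*+2)/m]\cap[0,1],
\]
a union of at most four segments. Read these segments, and read the integral of the spline to the left of $I$ from a table of size $O(m)$. Each evaluation of $F^I$ now has size $O(w)$. Find $I'$ in the same way from $y=(1-t)T^{-1}(z^*)+tz^*$. The total size is $O(N+m+wn^{1/8})=O(N+n^{2/3})$.

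{\bf Step 4.} We pass to real inputs. Let $\phi_l=f_l/(y_l(1-y_l))=f_l/y_l+f_l/(1-y_l)$. Since $f_l$ vanishes on both faces, each of the last two terms is, up to sign, an average of $\partial_lf_l$ along a line. Hence $\|\phi_l\|_{C^3}\le C\|f\|_{C^4}\le n^{O(1)}$. Steps 1--3 and one rounded division verify the hypothesis of Lemma \ref{lem:grid} for $\phi_l$, with $S=N+n^{d-1/3}$. Let $\tilde g_l$ be the resulting approximation with precision $n^{-A-1}$. Lemma \ref{lem:circuit}(a), applied to $\tilde g$ and to $\chi\otimes\tilde g$, completes the proof.
\end{proof}

\section{Stability in the velocity field}

\subsection{Flow maps}

The Lipschitz constant of $f$ may be a power of $n$. Its exponential would overwhelm the precision of Theorem \ref{thm:real}. In a suitable norm, however, the time integral of the Lipschitz constant is only logarithmic.

\begin{lemma}\label{lem:log}
Under \eqref{eq:K}, let $|v|_*=\max_lK^{-c_0l}|v_l|$ and let $\|\cdot\|_*$ be the induced matrix norm. Then
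\[
\int_0^1\sup_{y\in\Omega}\|\nabla f(y,t)\|_*\,dt\le d+2\log(1+K^4).
\]
\end{lemma}

\begin{proof}
For a matrix $M$ we have $\|M\|_*=\max_l\sum_jK^{-c_0(l-j)}|M_{lj}|$. The matrix $\nabla f(T_t(x),t)=(\nabla T-\mathrm{Id})(\nabla T_t)^{-1}$ is lower triangular with entries of modulus at most $K^{c_0}$. So its off-diagonal entries contribute at most $d$. A diagonal entry equals $(a-1)/(1-t+ta)$ with $a\in[K^{-4},K^4]$. Its modulus is at most $(t+K^{-4})^{-1}$ if $a\ge1$, and at most $(1-t+K^{-4})^{-1}$ if $a<1$. Integrating the sum of these bounds proves the claim.
\end{proof}

\begin{theorem}\label{thm:stab}
There is $c_1$, depending only on $d$, with the following property. Assume \eqref{eq:K} with $j=2$. Let $g$ be a $C^1$ field on $\Omega\times[0,1]$ with $g_l=0$ for $y_l\in\{0,1\}$, and suppose $\eta=\|g-f\|_{C^1}\le K^{-c_1}$. Then $g$ is $K^{c_1}$-stable, and
\[
\|X_g(\cdot,1)-T\|_\infty+\Big\|\log\frac{X_g(\cdot,1)_\sharp p}{q}\Big\|_\infty+\|a_g\|_\infty\le K^{c_1}\eta.
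\]
\end{theorem}

\begin{proof}
All exponents in this proof depend only on $d$. Since $g$ is tangent to the faces, $X_t=X_g(\cdot,t)$ is a diffeomorphism of $\Omega$. The norms $|\cdot|$ and $|\cdot|_*$ agree up to factors $K^{O(1)}$. So, for large $c_1$, both $\|\nabla f\|_*$ and $\|\nabla g\|_*$ are bounded by $\ell(t)=1+\sup_y\|\nabla f(y,t)\|_*$. By Lemma \ref{lem:log}, $\exp\int_0^1\ell\le K^{O(1)}$.

We use Gr\"onwall's inequality in the norm $|\cdot|_*$. Applied backward in time, it shows that $X_t^{-1}$ is $K^{O(1)}$-Lipschitz, which gives stability. Applied to $X_t-T_t$, it gives $|X_t-T_t|\le K^{O(1)}\eta$. Next,
\[
\partial_t(\nabla X_t-\nabla T_t)=\nabla g(X_t,t)(\nabla X_t-\nabla T_t)+\big(\nabla g(X_t,t)-\nabla f(T_t,t)\big)\nabla T_t.
\]
The last term is at most $K^{O(1)}\eta$, because $\|f\|_{C^2}\le K^{c_0}$. Hence $|\nabla X_1-\nabla T|\le K^{O(1)}\eta$. Since $q\ge1/K$ and $\det\nabla T\ge K^{-4d}$, the ratio
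\[
\frac{(X_1)_\sharp p}{q}(X_1(x))=\frac{q(T(x))\det\nabla T(x)}{q(X_1(x))\det\nabla X_1(x)}
\]
is within $K^{O(1)}\eta$ of one. Finally, $|a_g|=|a_g-a_f|\le K^{O(1)}\eta$.
\end{proof}

\subsection{KL-divergence}

\begin{lemma}\label{lem:KL}
Let $X$ be a diffeomorphism of a box, and let $\pi,\rho,p,q$ be continuous probability densities on it with $p,\rho>0$ and $q\ge\rho/2$. If $|\log(X_\sharp p/q)|\le\eta\le1/4$, then
\[
\KL(X_\sharp\pi,\rho)\le4\Big(\int\frac{(\pi-p)^2}{p}+\int q\log^2\frac q\rho+\eta^2\Big).
\]
\end{lemma}

\begin{proof}
Put $\tilde q=X_\sharp p$, $h=(\pi/p)\circ X^{-1}$ and $\ell=\log(\tilde q/\rho)\ge-1$. Then $X_\sharp\pi=h\tilde q$, so
\[
\KL(X_\sharp\pi,\rho)=\int\tilde q\,h\log h+\int\tilde q\,\ell+\int\tilde q\,(h-1)\ell.
\]
The first term is at most $\int\tilde q(h-1)^2=\int(\pi-p)^2/p$. Since $\int\tilde qe^{-\ell}=1$, the second equals $\int\tilde q(e^{-\ell}-1+\ell)\le\int\tilde q\ell^2$. The third is at most half the sum of these two bounds. It remains to note that $\int\tilde q\ell^2\le2e^{1/4}\int q\log^2(q/\rho)+2\eta^2$.
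\end{proof}

\section{Neural network approximation}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Consider any of the cases (i)--(v), and fix $A\ge1$. There are $L,\gamma$ depending only on $d,s,A$, and $C,\eps_0$ depending also on $\Lambda$, with the following property. For every admissible pair and every $0<\eps\le\eps_0$, there is an $\eps^{-\gamma}$-stable field $g\in\Phi(L,S,1)$ with
\[
S\le C\,\frac{\eps^{-\alpha}}{\log(1/\eps)},\qquad J(g)\le\eps^2,\qquad R(g)\le\eps^A.
\]
In addition:
\begin{enumerate}
\item[(a)] in cases (i)--(iv), $|a_g|\le\eps^A$ on $\Omega\times[0,1]$, and $g=\chi\otimes\tilde g$ with $\tilde g\in\Phi(L,S,1)$;
\item[(b)] in cases (i) and (ii) with $s\ge2$, $\|g\|_{C^2(\Omega\times[0,1])}\le C$;
\item[(c)] in case (ii), $W_r(X_g(\cdot,1)_\sharp\pi,\rho)\le\eps$ for all $r\in[1,\infty]$.
\end{enumerate}
\end{theorem}

By (a) and (b), under the hypotheses of \citet[Theorem 6.6]{MRZ} the field lies in the ansatz space used there.

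\begin{proof}
{\bf Step 1.} We construct $g$ in cases (i)--(iv). Put $\delta=n^{-d/\alpha}$. Using Proposition \ref{prop:cube}, take $q=\rho_n$ in all four cases. Take $p=\pi_n$ in cases (i) and (ii), and $p=1$ in case (iv). In case (iii), let $C_1$ be the constant in the sup norm estimate of Proposition \ref{prop:cube}(a), and take $p=\mu_n$ for
\[
\mu=(1-2C_1n^{-s})\pi+2C_1n^{-s}\in\cP.
\]
Then $p\ge C_1n^{-s}$ and $|p-\pi|\le Cn^{-s}$ in that case.

In every case \eqref{eq:K} holds with $j=4$ and $K=n^{O(1)}$. Apply Theorem \ref{thm:real} with a fixed exponent so large that the bound in Theorem \ref{thm:stab} is at most $\delta^{A+2}/n$. The resulting field $g$ has $O(n^d/\log n)$ weights and is $n^{O(1)}$-stable. Write $X=X_g(\cdot,1)$.

{\bf Step 2.} We bound the divergence. In cases (i) and (iii) we have $q/\rho=1+O(n^{-s})$. The integral $\int(\pi-p)^2/p$ is $O(n^{-2s})$ in case (i) and $O(n^{-s})$ in case (iii). Lemma \ref{lem:KL} gives $\KL(X_\sharp\pi,\rho)\le C\delta^2$ in both.

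In case (ii), \eqref{eq:K} also holds with $j=1$ and $K=O(1)$, so $T$ is $C$-Lipschitz. By Proposition \ref{prop:cube}(c),
\[
W_\infty(X_\sharp\pi,\rho)\le\|X-T\|_\infty+\mathrm{Lip}(T)\,W_\infty(\pi,p)+W_\infty(q,\rho)\le C\delta.
\]
In case (iv), Proposition \ref{prop:cube}(b) gives $W_2(X_\sharp\pi,\rho)\le\|X-T\|_\infty+W_2(q,\rho)\le C\delta$.

Now let $n$ be the least power of two with $C\delta\le\eps$, for a large constant $C$. Then $n^d\asymp\eps^{-\alpha}$, and the main claim, (a) and (c) follow. For (b), note that \eqref{eq:K} then holds with $j=2$ and $K=O(1)$, so $\|f\|_{C^2}\le C$ by Lemma \ref{lem:reg}.

{\bf Step 3.} We treat case (v), in the notation of Section \ref{sec:Rd} and with $\delta=m^{-s}$. Take $p=\pi_n$ and $q=\rho_n$ from Proposition \ref{prop:Rd}, rescaled to $\Omega$. Construct a field $g^0$ on $\Omega$ as in Step 1. Its size is $O(m^d/\log m+n^{d-1/3})=O(m^d/\log m)$. To extend it, let
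\[
\kappa_h(y)=-\frac h2+\frac{\sigma(y+h)-\sigma(y)-\sigma(y-1)+\sigma(y-1-h)}{2h}.
\]
This function is the identity on $[0,1]$, takes values in $[-h,1+h]$, and has derivative in $[0,1]$. Apply it to each coordinate and set $g^1(y,t)=g^0(\kappa_h(y),t)$.

The network $g^0$ has bounded depth, bounded weights and polynomial size. So its first derivatives are $n^{O(1)}$-Lipschitz on $[-1,2]^{d+1}$. If $h$ is a sufficiently high fixed power of $1/n$, it follows that
\[
\sup_{y\in\R^d}\|\nabla g^1(y,t)\|_*\le2+\sup_{y\in\Omega}\|\nabla f(y,t)\|_*.
\]
By Lemma \ref{lem:log} and Gr\"onwall's inequality, $g^1$ is $n^{O(1)}$-stable on $\R^d$. Let $g$ be $g^1$ in the original coordinates. It is again $n^{O(1)}$-stable, its flow preserves $\Omega^\lambda$, and $|a_g|\le\delta^{A+2}$ there, since rescaling multiplies accelerations by $2\lambda\le n$. By Lemma \ref{lem:circuit}(a) it belongs to $\Phi(O(1),O(m^d/\log m),1)$.

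With $X=X_g(\cdot,1)$, we have
\[
\KL(X_\sharp\pi,\rho)=\int\pi(x)\log\frac{\pi(x)}{\rho(X(x))\det\nabla X(x)}\,dx.
\]
The part of the integral over $\Omega^\lambda$ equals
\[
\pi(\Omega^\lambda)\Big(\KL(X_\sharp\bar\pi,\bar\rho)+\log\frac{\pi(\Omega^\lambda)}{\rho(\Omega^\lambda)}\Big).
\]
This is at most $C\delta^2$ by Lemma \ref{lem:KL}, Proposition \ref{prop:Rd} and \eqref{eq:tail}. Since $\|g\|_{C^1}\le n^{O(1)}$, both the logarithm in the integrand and the squared acceleration are bounded in modulus by $n^C\langle x\rangle^\Lambda$. By \eqref{eq:tail}, the complement of $\Omega^\lambda$ contributes less than any power of $1/m$ to the divergence and to $R(g)$. Choosing $m\asymp\eps^{-1/s}$ finishes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Consider any of the cases (i)--(v). In cases (iii)--(v) assume that $\Lambda$ exceeds a constant depending on $d$ and $s$. Fix $L$ and $\gamma>0$. There is $c>0$ such that for every small $\eps$ some admissible pair of $C^\infty$ densities has the following property. If $g\in\Phi(L,S,\infty)$ satisfies $J(g)\le\eps^2$, and if $g$ is $\eps^{-\gamma}$-stable when $J=J_{\KL}$, then
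\[
S\ge c\,\frac{\eps^{-\alpha}}{\log(1/\eps)}.
\]
\end{theorem}

\begin{proof}
{\bf Step 1.} We build a separated family. Let $\mu_0$ be uniform in cases (i) and (ii), a smooth density vanishing on $[0,1/2]^d$ in cases (iii) and (iv), and standard Gaussian in case (v). Cut $[0,1/2]^d$ into $n^d$ cubes and group them into $N=n^d/2$ pairs. Let $\varphi_{l,0}$ and $\varphi_{l,1}$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported in the two cubes of the $l$th pair. For $\omega\in\{0,1\}^N$ put
\[
\mu_\omega=(1-b_0)\mu_0+c_2n^{-s}\sum_l\varphi_{l,\omega_l}.
\]
Here $b_0$ is the total mass of the bumps, which does not depend on $\omega$. For a small constant $c_2$, these densities lie in $\cP_+$, $\cP$ or $\cE$, respectively. In the KL cases take $\pi=\mu_\omega$, with $\rho$ uniform on the cube or standard Gaussian on $\R^d$. In the Wasserstein cases take $\pi$ uniform and $\rho=\mu_\omega$.

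By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsybakov}, we may restrict to at least $2^{N/8}$ strings, any two of which differ in at least $N/8$ places. For two of them, $\omega\ne\omega'$, define
\[
\zeta=\sum_{l:\,\omega_l\ne\omega_l'}\varphi_{l,\omega_l},\qquad\Gamma(\mu)=\|\zeta\|_{L^2(\mu)}\le1.
\]
Then $\Gamma(\mu_\omega)^2-\Gamma(\mu_{\omega'})^2=c_2n^{-s}\int\zeta^3\ge cn^{-s}$, and $\Gamma(\mu_{\omega'})=0$ in cases (iii) and (iv). So $\Gamma(\mu_\omega)-\Gamma(\mu_{\omega'})$ is at least $cn^{-s/2}$ in those two cases, and at least $cn^{-s}$ in the others. Since $\zeta$ is $Cn$-Lipschitz, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:Gamma}
|\Gamma(\mu)-\Gamma(\nu)|\le CnW_2(\mu,\nu),\qquad|\Gamma(\mu)-\Gamma(\nu)|\le\|\sqrt\mu-\sqrt\nu\|_{L^2}\le\KL(\mu,\nu)^{1/2}.
\end{equation}
Given any constant $C_2$, we can therefore choose $n\asymp\eps^{-\alpha/d}$ so that
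\begin{equation}\label{eq:sep}
\Gamma(\mu_\omega)-\Gamma(\mu_{\omega'})>3\eps\ \text{ if }J=J_{\KL},\qquad W_2(\mu_\omega,\mu_{\omega'})>2C_2\eps\ \text{ if }J=J_{\rm W}.
\end{equation}

Suppose each $\omega$ has a field $g_\omega\in\Phi(L,S,\infty)$ as in the statement. A \emph{test} compares one component of a field, at a fixed point, with a fixed number. We exhibit $\eps^{-C}$ tests whose outcomes distinguish all the $g_\omega$.

{\bf Step 2.} Let $J=J_{\rm W}$. For $g=g_\omega$, Taylor's formula gives
\[
X_g(x,1)-x-g(x,0)=\int_0^1(1-t)\,a_g(X_g(x,t),t)\,dt.
\]
The $L^2(\pi)$ norm of this expression is at most $R(g)^{1/2}\le\eps$. Let $U_\omega(x)$ be obtained by projecting $x+g_\omega(x,0)$ onto $\Omega$ and rounding each coordinate down to a multiple of $\eps$. Then $W_2((U_\omega)_\sharp\pi,\mu_\omega)\le(2+\sqrt d)\eps$, and $U_\omega$ takes at most $(2/\eps)^d$ values.

Draw $m$ independent uniform points $x^1,\dots,x^m$, and let $\nu_\omega$ be the empirical measure of their images under $U_\omega$. By Hoeffding's inequality, the probability that some atom of some $\nu_\omega$ differs from its expected mass by more than $\eps^{d+2}$ is at most $2^{N+1}(2/\eps)^d\exp(-2m\eps^{2d+4})$. This is below one for some $m\le\eps^{-C}$. Fix points for which no such deviation occurs. Then $W_2(\nu_\omega,\mu_\omega)\le C_2\eps$ for all $\omega$, where $C_2$ depends only on $d$. By \eqref{eq:sep}, the $\nu_\omega$ are distinct. They are determined by comparing the components $g_{\omega,l}(x^i,0)$ with the numbers $y-x^i_l$, $y\in\eps\Z\cap[0,1]$.

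{\bf Step 3.} Let $J=J_{\KL}$ and $K=\eps^{-\gamma}$. Take a grid of mesh $h$ in $(D\cap[-3K,3K]^d)\times[0,1]$. At each grid point, compare each component with all elements of $h\Z\cap[-K,K]$. Suppose that $g=g_\omega$ and $g'=g_{\omega'}$ give the same outcomes. Then $|g-g'|\le CKh$ on this set. Their flows $X_t$ and $X_t'$ satisfy
\[
\frac d{dt}X_t^{-1}(X_t'(x))=\nabla X_t^{-1}(X_t'(x))\,(g'-g)(X_t'(x),t).
\]
Trajectories ending in $[-2K,2K]^d$ stay in $[-3K,3K]^d$. Hence $|X_1^{-1}(y)-(X_1')^{-1}(y)|\le CK^2h$ for $y\in D\cap[-2K,2K]^d$. For other $y\in D$, both preimages lie outside the support of $\zeta$.

Put $\nu=(X_1^{-1})_\sharp\rho$ and $\nu'=((X_1')^{-1})_\sharp\rho$. We obtain $|\Gamma(\nu)-\Gamma(\nu')|\le CnK^2h\le\eps$ if $h$ is a high fixed power of $\eps$. Also $\KL(\mu_\omega,\nu)=\KL((X_1)_\sharp\mu_\omega,\rho)\le\eps^2$, and likewise for $\omega'$. By \eqref{eq:Gamma}, $\Gamma(\mu_\omega)-\Gamma(\mu_{\omega'})\le3\eps$, which contradicts \eqref{eq:sep}.

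{\bf Step 4.} Lemma \ref{lem:count} now gives $2^{N/8}\le(2S/\eps)^{CS}$. Either $S\ge N$, or $\log(2S/\eps)\le C\log(1/\eps)$. In both cases $S\ge cN/\log(1/\eps)$. Since $N\asymp\eps^{-\alpha}$, at least one $\omega$ requires the stated size.
\end{proof}

\begin{remark}
Step 3 does not use the regularizer. In the KL cases, reaching divergence $\eps^2$ with any polynomially stable field therefore takes as many weights, up to a constant, as reaching it with $R(g)\le\eps^A$. In the Wasserstein cases the regularizer takes the place of stability.
\end{remark}

\section{Discussion and future work}

Theorems \ref{thm:upper} and \ref{thm:lower} determine, up to constants, the size of a bounded-depth velocity field needed for the minimal energy objectives in all five cases. The extra dimension and the lost derivative in the earlier bounds are not caused by straightness. They come from treating the straight-line field as a generic function of space and time.

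Several questions are left open. The KL lower bounds cover the ansatz space of \citet{MRZ}, but not flows whose conditioning is worse than polynomial. When $s<1$ or the densities vanish, our Wasserstein result requires a uniform initial law, because the Lipschitz constant of $T$ need not stay bounded. Finally, the results concern approximation only. We make no claim about statistical rates or about finding these networks by training, and the constants grow with the dimension.

\appendix
\section{Auxiliary results}\label{app}

Let $\theta(y)=2\sigma(y)-4\sigma(y-\tfrac12)+2\sigma(y-1)$. This function is $0$ for $y\le0$ and $1$ for $y\ge1$.

\begin{proof}[Proof of Lemma \ref{lem:circuit}]
(a) Add $2\lceil n^{1/8}\rceil$ constant gates of value $1/2$, and square the sum $O(1)$ times. This produces a number $Z$ at least twice the modulus of every coefficient. Replace each original affine gate by the same gate divided by $Z$, followed by a product with $Z$. All weights now have modulus at most $1$ and all biases at most $1/2$. Insert identity gates so that wires join consecutive levels; since the depth is bounded, the size grows by a constant factor. The identities
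\[
y^2=\sigma(y)+\sigma(-y),\qquad y=\tfrac12(y+\tfrac12)^2-\tfrac12(y-\tfrac12)^2,\qquad yz=\big(\tfrac{y+z}2\big)^2-\big(\tfrac{y-z}2\big)^2
\]
express each gate through at most four neurons. Each wire then yields at most $16$ weights, and all weights and biases lie in $[-1,1]$.

(b) For words $y,z\in Q^{-1}\Z$, the indicator of $y>z$ is $\theta(Q(y-z))$. Equality is tested by two comparisons. To read a table, multiply each entry by the indicator that its row is the requested one, and sum each column.

(c) Let $m=\lceil n^{1/8}\rceil$, and declare the predicate false beyond the interval. Suppose it holds at $a$ and fails at $a+m^{r+1}$. Evaluate it in parallel at $a+jm^r$ for $1\le j<m$, and add $m^r$ times the number of successes to $a$. The same situation now holds with $r$ decreased by one. Starting from the left endpoint, $O(1)$ rounds find the answer. For a quotient $y/z$ with $z>0$, use the predicate $az\le Qy$.
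\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Let $Q+4$ be a large fixed power of $n$. By hypothesis, a circuit of size $O(S)$ computes a function $\Psi$ on $\R^{d+1}$ with
\[
\Big|\Psi(i)-\phi\Big(\frac{i+(2,\dots,2)}{Q+4}\Big)\Big|\le Q^{-3}\qquad\text{for }i\in\{-1,\dots,Q+1\}^{d+1}.
\]
Let $\beta$ be the tensor product of centered cubic B-splines, and put $v(\xi)=\sum_{i\in\Z^{d+1}}\Psi(i)\beta(\xi-i)$ and $\tilde\phi(x)=v(Qx)$.

Let $x\in[0,1]^{d+1}$. By the differentiation formula for B-splines, a derivative of $\tilde\phi$ of order $j\le2$ at $x$ is a convex combination of the corresponding differences of $\Psi$, multiplied by $Q^j$. These differences involve only the indices listed above. Each scaled difference is, up to $O(1/Q)$, equal to $(Q/(Q+4))^j$ times an average of the same derivative of $\phi$ within distance $O(1/Q)$ of $x$. Thus $\|\tilde\phi-\phi\|_{C^2}\le C(1+\|\phi\|_{C^3})/Q\le n^{-A}$.

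It remains to compute $v$ exactly. With $m=\lceil n^{1/8}\rceil$, we build circuits $V_r$ such that
\[
V_r(i,\xi)=v(i+\xi)\qquad\text{for all }i\in\Z^{d+1}\text{ and all real }\xi\text{ with }|\xi|_\infty\le m^r.
\]
Take $V_0(i,\xi)=\sum_{|l|_\infty\le2}\Psi(i+l)\beta(\xi-l)$. It has size $O(S)$, because $\max\{0,y\}^3=y\sigma(y)$ makes $\beta$ a circuit of size $O(1)$. For $a\in\{0,1,2\}$, let $Z_a$ be the set of integers in $[-m,m]$ congruent to $a$ modulo $3$, and put
\[
\varphi_a(y)=\sum_{l\in Z_a}\big(\theta(y-l+1)-\theta(y-l)\big),\qquad\iota_a(y)=\min Z_a+3\sum_{l\in Z_a}\theta(y-l-1).
\]
The three functions $\varphi_a$ sum to one on $[-m,m]$. Wherever $\varphi_a(y)\ne0$, the value $\iota_a(y)$ is an integer within distance one of $y$. For $a\in\{0,1,2\}^{d+1}$ let $I_a$ have coordinates $m^r\iota_{a_j}(\xi_j/m^r)$, and define
\[
V_{r+1}(i,\xi)=\sum_{a\in\{0,1,2\}^{d+1}}V_r(i+I_a,\xi-I_a)\prod_j\varphi_{a_j}(\xi_j/m^r).
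\]
In every term with a nonzero product, $I_a$ is an integer vector and $|\xi-I_a|_\infty\le m^r$. The first factor is then $v(i+\xi)$, which proves the induction step. Each step multiplies the size by a constant and adds $O(m)$. After $O(1)$ steps $m^r\ge Q$, and $\tilde\phi(x)=V_r(0,Qx)$ on $[0,1]^{d+1}$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix points $\xi_i\in\R^{d+1}$, indices $l_i$ and numbers $y_i$, for $i=1,\dots,m$. As $g:\R^{d+1}\to\R^d$ ranges over $\Phi(L,S,\infty)$, the vector of signs of $g_{l_i}(\xi_i)-y_i$ takes at most $(2Sm)^{CS}$ values, where $C$ depends only on $L$ and $d$.
\end{lemma}

\begin{proof}
We use the bound of \citet{Warren}, extended to zero signs by \citet{PR}: $N$ real polynomials of degree at most $\Delta$ in $S$ variables take at most $(C\Delta N)^S$ sign vectors in $\{-,0,+\}^N$, with $C$ absolute.

Hidden layers have width at most $S$, so there are at most $(2S)^{CS}$ choices for the depth and the positions of the parameters. Fix one choice, and partition the parameter space $\R^S$ layer by layer. Suppose the signs of all pre-activations in the earlier layers, at all $m$ points, are constant on a part. On that part, the at most $Sm$ pre-activations of the next layer are polynomials of degree at most $2^L$ in the parameters. Their signs split it into at most $(C2^LSm)^S$ parts. At the last layer, apply the same argument to $g_{l_i}(\xi_i)-y_i$. Multiplying over at most $L$ layers proves the claim.
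\end{proof}

\end{document}
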